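# Sharp bounds for causal survival analysis when dropout depends on latent compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival analyses of trials with noncompliance rest on two kinds of unverifiable assumption. One concerns the outcome (principal ignorability or the exclusion restriction), and the other concerns dropout. We determine what can be learned when both are relaxed. Throughout, assignment is ignorable, compliance is monotone, dropout is independent of the event time within latent compliance strata, and the observed hazards are continuous.

When the hazard ratios between strata are bounded, one scalar differential equation decides which stratum survival curves are compatible with the data. It gives sharp bounds on each principal survival causal effect. Constant hazard ratios attain the lower survival bound, and an event hazard ratio that reverses at most once attains the upper bound. When the ratios are unrestricted, the sharp bounds are two trimmed Kaplan–Meier curves.

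We also obtain all testable implications of the exclusion restriction. Under that restriction, and a condition that keeps compliers at risk, we give sharp bounds on the complier and intention-to-treat effects without any exclusion restriction on dropout. For bounded ratios, we construct efficient estimators of the bounds under nuisance rate conditions and, for the upper bound, a margin condition.

## 1. Introduction

### 1.1. The ADAPTABLE trial and motivating question

The open-label ADAPTABLE trial randomized 15,076 patients to a high or a low dose of aspirin. About a third of the high-dose arm took the low dose. Cheng et al. (2023) asked whether assignment affects survival apart from the dose received. They developed a multiply robust estimator of stratum-specific survival effects under principal ignorability, and reported a protective effect of high-dose assignment among always low-dose takers.

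That analysis had 981 events, while 2,493 patients were censored because they withdrew consent or stopped aspirin. Patients who would refuse an assigned dose may well leave a study at a different rate from those who would accept it. This concern led Frangakis and Rubin (1999) to assume independent censoring only within latent compliance strata.

Cheng et al. assume independent censoring given the dose *received*. Their Remark 1 derives this from the latent version, by way of a strengthened principal ignorability. That justification is lost in a sensitivity analysis for principal ignorability. If the strata differ in both prognosis and dropout, the Kaplan–Meier curve of an observed cell need not even estimate the survival curve of that cell.

We therefore ask which survival curves are compatible with the data when the strata may differ in both respects. In particular, how large must these differences be to explain away an apparent direct effect of assignment?

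### 1.2. Related literature and contributions

Existing methods obtain point identification by restricting the outcome, the dropout, or both. Frangakis and Rubin (1999) use a *compound* exclusion restriction, under which assignment affects neither survival nor censoring among noncompliers. Mealli et al. (2004) study a variant for missing outcomes. Kaplan–Meier versions of the instrumental variable estimator require independent censoring within observed cells (see Nie, Cheng and Small, 2011). Ding and Lu (2017), Jiang, Yang and Ding (2022) and Cheng et al. (2023) use principal ignorability. For missing outcomes, Nguyen, Carlson and Stuart (2024) show that latent ignorability suffices under principal ignorability, but needs a further assumption under the exclusion restriction.

Without censoring, the sharp bounds for a component of a mixture are the trimming bounds of Horowitz and Manski (1995), Zhang and Rubin (2003) and Lee (2009). The testable implications of the exclusion restriction are then the inequalities of Balke and Pearl (1997), Imbens and Rubin (1997) and Kitagawa (2015). Chen, Harhay and Li (2026) and Park, Lu and Yang (2026) derive sharp sensitivity bounds for principal ignorability. To our knowledge, they do not treat censoring that depends on the latent stratum. Peterson (1976) and Slud and Rubinstein (1983) bound a single survival curve under dependent censoring. Blanco et al. (2020) bound effects on durations under noncompliance and endogenous censoring.

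The new difficulty is that a stratum's survival curve is a nonlinear function of how events *and* dropouts are divided between strata over time. Our main result, Theorem 1, shows that one extreme division of the dropouts decides the compatibility of every candidate curve. Theorems 2 and 3 give the resulting sharp bounds. Section 4 solves the identification problem of Frangakis and Rubin with the exclusion restriction imposed on survival alone. Section 5 treats estimation. Proofs are in the Appendix.

## 2. Notation, estimands, and structural assumptions

Let $X$ be baseline covariates, $Z\in\{0,1\}$ the assignment and $S\in\{0,1\}$ the treatment received. Let $T$ be the event time, $C$ the dropout time and $\tau$ the end of follow-up. We observe $(X,Z,S)$, the time $U=\min(T,C,\tau)$, and which of the three ended follow-up.

Write $T(z)$ and $S(z)$ for potential values. The principal stratum $G=(S(1),S(0))$ distinguishes always-takers $a$, compliers $c$ and never-takers $n$ (Frangakis and Rubin, 2002). The principal survival causal effect (PSCE) at time $u\le\tau$ is
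$$\Delta_g(u)=\mathcal S_{1,g}(u)-\mathcal S_{0,g}(u),\qquad \mathcal S_{z,g}(u)=\mathbb P\{T(z)>u\mid G=g\}.$$

**Assumption 1.** (Unconfoundedness and overlap) $\{T(1),T(0),G\}\perp Z\mid X$, and $\pi_z(X)=\mathbb P(Z=z\mid X)>0$ for $z=0,1$.

**Assumption 2.** (Monotonicity) $S(1)\ge S(0)$, and $e_g(X)=\mathbb P(G=g\mid X)>0$ for $g\in\{a,c,n\}$.

With $p_{zs}(X)=\mathbb P(S=s\mid Z=z,X)$, these assumptions give $e_a=p_{01}$, $e_n=p_{10}$ and $e_c=p_{11}-p_{01}$.

**Assumption 3.** (Latent ignorable dropout) $T\perp C\mid Z,G,X$, and both conditional distributions are absolutely continuous on $[0,\tau]$.

**Assumption 4.** (Regular observed hazards) Given $X$, in each cell $(Z,S)$ the cause-specific hazards of the event, $\lambda(t)>0$, and of dropout, $\gamma(t)\ge0$, are continuous on $[0,\tau]$.

The *pure* cells $(0,1)$ and $(1,0)$ each contain one stratum, whose conditional survival curve is $\exp(-\int_0^t\lambda)$. The *mixed* cells $(1,1)$ and $(0,0)$ contain compliers and one other stratum.

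Fix $X$ and a mixed cell $(z,z)$, and suppress both in the notation. Call one of its two strata, $g$, the *focal* stratum. Its share of the cell is $\rho=e_g/p_{zz}\in(0,1)$. Define the observable quantities
$$R(t)=e^{-\int_0^t(\lambda+\gamma)},\qquad h_1=\lambda R,\qquad h_0=\gamma R,\qquad H_j(t)=\int_0^th_j .$$
Let $\mathcal S$ and $\mathcal C$ be the focal survival functions of $T$ and $C$, with hazards $\mu$ and $\nu$. A prime denotes the other stratum. Some of our results use the following sensitivity model.

**Assumption 5.** (Bounded hazard ratios) For given $\Theta,\Gamma\in[1,\infty)$, in each mixed cell the latent hazards are integrable on $[0,\tau]$, and almost everywhere
$$\mu'/\Theta\le\mu\le\Theta\mu',\qquad \nu'/\Gamma\le\nu\le\Gamma\nu' .$$

Setting $\Theta=1$ gives principal ignorability. Setting $\Gamma=1$ gives the independent censoring assumption of Cheng et al. The ratios may otherwise vary arbitrarily with time and covariates.

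A curve or value is *compatible* if it arises from a joint distribution that satisfies the stated assumptions and reproduces the observed distribution. The *identified set* consists of all compatible values.

## 3. Identifying principal survival causal effects

### 3.1. Which survival curves are compatible with the data

Let $v(t)=\rho\,\mathcal S(t)\mathcal C(t)/R(t)$ be the focal share of the risk set, and put
$$q_\theta(v)=\frac{\theta}{1-v+\theta v}.$$
If the hazard ratios at time $t$ are $\theta=\mu/\mu'$ and $\vartheta=\nu/\nu'$, then $\mu=\lambda q_\theta(v)$ and $\nu=\gamma q_\vartheta(v)$. As in any two-class survival mixture (Vaupel and Yashin, 1985), the share then evolves as
$$\dot v=v\big[\lambda\{1-q_\theta(v)\}+\gamma\{1-q_\vartheta(v)\}\big],\qquad v(0)=\rho. \tag{1}$$

**Theorem 1.** (Compatible curves) Suppose Assumptions 1–5 hold. For a nonnegative integrable function $\mu$, let $v_\mu$ solve
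$$\dot v=v\{\lambda+\gamma-\mu-\gamma q_\Gamma(v)\},\qquad v(0)=\rho .$$
Then $\mu$ is compatible as the focal event hazard if and only if $v_\mu<1$ on $[0,\tau]$ and
$$\lambda\, q_{1/\Theta}(v_\mu)\le\mu\le\lambda\, q_\Theta(v_\mu)\quad\text{almost everywhere}. \tag{2}$$

Thus there is no need to search over dropout mechanisms. The one that removes the focal stratum fastest leaves it the least influence on later observed events, and so the most freedom in both directions.

### 3.2. Sharp bounds under bounded hazard ratios

For $s\in[0,u]$, let $v^{[s]}$ solve (1) with $\vartheta\equiv\Gamma$, with $\theta=\Theta$ on $[0,s]$, and with $\theta=1/\Theta$ afterwards. Define
$$\mathcal S^{[s]}(u)=\exp\Big\{-\int_0^u\lambda\, q_{\theta}(v^{[s]})\,dt\Big\}.$$

**Theorem 2.** (Sharp sensitivity bounds) Under Assumptions 1–5, the identified set for $\mathcal S(u)$ is
$$\Big[\ \mathcal S^{[u]}(u),\ \ \max_{0\le s\le u}\mathcal S^{[s]}(u)\ \Big]. \tag{3}$$
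Let $\underline{\mathcal S}_{z,g}$ and $\overline{\mathcal S}_{z,g}$ be the averages of these endpoints over $X$, with weights $e_g(X)/\mathbb E e_g(X)$. In a pure cell, let both equal the identified value. Then, for each $g$, the identified set for $\Delta_g(u)$ is
$$\big[\ \underline{\mathcal S}_{1,g}-\overline{\mathcal S}_{0,g},\ \ \overline{\mathcal S}_{1,g}-\underline{\mathcal S}_{0,g}\ \big]. \tag{4}$$

At $\Theta=1$, the interval (3) is the point $\exp(-\int_0^u\lambda)$ for every $\Gamma$. This recovers the identification formula of Cheng et al. without their strengthened principal ignorability.

**Remark 1.** (When the hazard ratio must reverse) A uniformly low hazard need not give the best survival. Early events thin the focal stratum, and differential dropout amplifies the thinning. A larger part of the later events can then be attributed to the other stratum. The choice $s=0$ is optimal if $\Gamma=1$, or if
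$$\exp\Big(\frac\Gamma4\int_0^u\gamma\Big)\Big[1-\exp\Big\{-(\Theta-1)\int_0^u\lambda\Big\}\Big]<1. \tag{5}$$
Both bounds are then attained by constant ratios. In general, the maximizer can lie strictly inside $(0,u)$, even when $\Theta=\Gamma=2$. Appendix A.2 proves these claims.

**Remark 2.** (Administrative censoring) Suppose that a further censoring time is independent of $(G,T,C)$ given $(Z,S,X)$, and exceeds $\tau$ with positive conditional probability. It leaves $\lambda$ and $\gamma$ identified and unchanged. The results of Sections 3 and 4 therefore apply with $\gamma$ counting dropout only.

### 3.3. Sharp bounds under latent ignorability alone

We now drop Assumption 5. For an absolutely continuous survival curve $\mathcal S$ with density $f$, put
$$y_{\mathcal S}(t)=\Big(\rho-\int_0^t \frac{h_0}{\mathcal S}\Big)_+ ,$$
where the integrand is zero when $\mathcal S=0$. Define also
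$$L(t)=\exp\Big(-\int_0^t\frac{h_1}{R-(1-\rho)}\Big)\ \text{ if } R(t)>1-\rho,\qquad L(t)=0\ \text{ otherwise},$$
and let $s^*=\min\{s\ge0:H_1(u)-H_1(s)\le1-\rho\}$.

**Theorem 3.** (Trimmed Kaplan–Meier bounds) Suppose Assumptions 1–4 hold.

(i) The curve $\mathcal S$ is compatible for the focal stratum if and only if
$$f\,y_{\mathcal S}\le h_1\ \text{ almost everywhere on }[0,\tau],\qquad \mathcal S(\tau)\,y_{\mathcal S}(\tau)\le R(\tau). \tag{6}$$

(ii) The identified set for $\mathcal S(u)$ is $[L(u),L(s^*)]$. With these endpoints, (4) is the identified set for $\Delta_g(u)$.

(iii) If $s^*>0$ and $\gamma>0$ on $[0,u]$, then $t\mapsto L(t\wedge s^*)$ is the only compatible curve on $[0,u]$ that attains the upper bound.

The lower bound is the Kaplan–Meier curve after deleting the fraction $1-\rho$ of the cell with the longest follow-up. The upper bound is the Kaplan–Meier curve after deleting the last events before $u$, up to the same fraction. In both cases the data are trimmed *before* the curve is computed. By (iii), the best possible survival at $u$ requires the worst possible survival up to $s^*$.

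## 4. Testing and using the exclusion restriction

The exclusion restriction (ER) states that, given $X$, the survival curves of always-takers and never-takers on $[0,\tau]$ do not depend on assignment. We impose nothing on how assignment affects their dropout.

In this section the focal stratum is the noncomplier stratum of a mixed cell. We let $\mathcal S$, $f$ and $\mu$ be its survival curve, density and hazard in the corresponding pure cell. These are observable.

**Corollary 1.** (All testable implications of the ER) Under Assumptions 1–4, the ER is compatible with the data if and only if (6) holds in both mixed cells for almost every $X$. Under Assumptions 1–5, it is compatible if and only if, in both cells and for almost every $X$, we have $v_\mu<1$ and $\mu v_\mu<\lambda$ on $[0,\tau]$, and
$$\Theta\ \ge\ \max_{t\le\tau}\ \max\{\kappa(t),1/\kappa(t)\},\qquad \kappa=\frac{\mu(1-v_\mu)}{\lambda-\mu v_\mu}. \tag{7}$$

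Without dropout, (6) reduces to the familiar instrumental inequalities. Formula (7) answers the question in Section 1.1. For each degree $\Gamma$ of differential dropout, it gives the least violation of principal ignorability that explains away a direct effect.

When the ER holds, the remaining unknown is the path $y=\rho\,\mathcal C$, which describes dropout among noncompliers in the mixed cell. Put
$$K(t)=\int_0^t h_0/\mathcal S,\qquad b=\min(h_1/f,\ R/\mathcal S).$$
Let $\mathcal Y$ be the set of paths with $y(0)=\rho$, $0\le y\le b$, and
$$0\le y(t)-y(t')\le K(t')-K(t)\qquad(t<t'). \tag{8}$$
Define
$$y^-=(\rho-K)_+,\qquad y^+(t)=\min\Big(\rho,\ \min_{s\le\tau}\big[b(s)+\{K(s)-K(t)\}_+\big]\Big),$$
$$J(y)=\int_0^u\Big\{\mu+(\lambda-\mu)\frac{R}{R-\mathcal S y}\Big\}\,dt .$$

**Theorem 4.** (Complier effects without compound exclusion) Suppose Assumptions 1–4 and the ER hold. Suppose that $u<\tau$ and that $\lambda$ and $\mu$ are not identical on $[u,\tau]$.

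(i) The identified set for complier survival at $u$ in the mixed cell is the closed interval $\{e^{-J(y)}:y\in\mathcal Y\}$. If $\lambda-\mu$ does not change sign on $[0,u]$, its endpoints are $e^{-J(y^-)}$ and $e^{-J(y^+)}$.

(ii) More generally, let $0=t_0<t_1<\dots<t_m<u$ divide $[0,u]$ into intervals on which $\lambda-\mu$ does not change sign. Consider vectors $\xi$ with $\xi_0=\rho$ and, for $1\le j\le m$,
$$0\le\xi_j\le y^+(t_j),\qquad 0\le\xi_{j-1}-\xi_j\le K(t_j)-K(t_{j-1}).$$
Set
$$y^+_\xi(t)=\min\Big(y^+(t),\ \min_j\big[\xi_j+\{K(t_j)-K(t)\}_+\big]\Big),$$
$$y^-_\xi(t)=\max\Big(0,\ \max_j\big[\xi_j-\{K(t)-K(t_j)\}_+\big]\Big).$$
For some $\xi$, the maximum of $J$ is attained by following $y^+_\xi$ on the intervals where $\lambda\ge\mu$ and $y^-_\xi$ on the others. The minimum is attained in the same way with the two roles exchanged.

(iii) If $\gamma>0$ and $y^-<b$ on $[0,\tau]$, complier survival at $u$ is point identified if and only if $\lambda=\mu$ on $[0,u]$.

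If the initial conditions of the theorem hold in both cells for almost every $X$, the endpoints in (i) give the identified set for $\Delta_c(u)$ through (4). Multiplying that set by $\mathbb E e_c(X)$ gives the identified set for the intention-to-treat effect.

Under the ER, the equality $\lambda=\mu$ is principal ignorability. So, in the setting of (iii), the ER point identifies complier survival only when principal ignorability would already have done so.

The two standard analyses each select one path. Frangakis and Rubin take $\mathcal C$ from the pure cell, while the Kaplan–Meier instrumental variable analysis takes $\mathcal C=\exp(-\int\gamma)$. Their agreement on the sign of an effect does not establish that sign.

For example, let half of cell $(0,0)$ be never-takers with event hazard 2, and half be compliers with event hazard 1. Let never-takers assigned to control drop out at rate 1, with no other dropout in the trial. At $u=\log2$, complier survival under control is $0.5$. Here $y^-=e^{-t}/2$ and $y^+=1/2$, so the identified set is
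$$\Big[\tfrac12,\ \tfrac{\sqrt3}{4}e^{\pi/(6\sqrt3)}\Big]\approx[0.500,\ 0.586].$$
The Frangakis–Rubin formula returns $0.586$, and the Kaplan–Meier formula returns $\sqrt{5/8}-1/4\approx0.541$. If complier survival under treatment is $0.52$, both report harm although the treatment is beneficial.

## 5. Estimating the sharp bounds

We return to Assumption 5. The bounds in Theorem 2 have the form $\Psi/\mathbb E e_g(X)$, where
$$\Psi=\mathbb E\big\{e_g(X)\,\mathcal S^{[s_0(X)]}(u\mid X)\big\}.$$
Here $s_0=u$ for the lower bound, and $s_0$ is a maximizer in (3) for the upper bound.

Along the path $v=v^{[s]}$, with its associated ratio $\theta(t)$, define
$$\alpha=\lambda v\,\partial_vq_\theta(v),\qquad \beta=-\gamma v\,\partial_vq_\Gamma(v),\qquad w(t)=\int_t^u\alpha(r)\,e^{\int_t^r(\beta-\alpha)}\,dr,$$
$$A=q_\theta(v)+w\{1-q_\theta(v)\},\qquad B=w\{1-q_\Gamma(v)\}.$$
Let $N^T$ and $N^C$ count observed events and dropouts, and put
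$$dM^T=dN^T-\mathbb I(U\ge t)\lambda\,dt,\qquad dM^C=dN^C-\mathbb I(U\ge t)\gamma\,dt .$$
Let $D_{jk}=\mathbb I(Z=j)\{\mathbb I(S=k)-p_{jk}\}/\pi_j$, and set $D_a=D_{01}$, $D_n=D_{10}$ and $D_c=D_{11}-D_{01}$. The estimating function is
$$\varphi=\mathcal S^{[s]}(u)\Big[e_g+\{1-w(0)\}D_g+w(0)\rho D_{zz}-\frac{\rho\,\mathbb I(Z=S=z)}{\pi_z}\int_0^u\frac{A\,dM^T+B\,dM^C}{R}\Big]. \tag{9}$$

We estimate $\Psi$ by cross-fitting with a fixed number of folds (Chernozhukov et al., 2018). In each fold, we average (9) with $(\pi_1,p_{01},p_{11},\lambda,\gamma)$ fitted on the other folds. For the upper bound, $s$ maximizes the fitted version of (3). Let $\epsilon(X)$ be the sum of the five absolute fitting errors, with the hazard errors maximized over time.

**Theorem 5.** (Efficient estimation) Suppose Assumptions 1–5 hold, together with the following conditions.

(a) The true and fitted $\pi_0,\pi_1,e_a,e_c,e_n$ are bounded away from zero. The true and fitted hazards are nonnegative, continuous in time and uniformly bounded.

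(b) In each fold, $\|\epsilon\|_{L_2(P_X)}=o_p(n^{-1/4})$.

(c) For the upper bound, there is $c_0>0$ such that $\mathcal S^{[s_0]}(u)-\mathcal S^{[s]}(u)\ge c_0(s-s_0)^2$ for all $s\in[0,u]$ and almost every $X$.

Then $\widehat\Psi=\mathbb P_n\varphi+o_p(n^{-1/2})$, where $\mathbb P_n$ is the sample average and $\varphi$ is evaluated at the truth and at $s_0$. Moreover, $\varphi-\Psi$ is the efficient influence function in the nonparametric model.

At $\Theta=1$ we have $w=0$, $A=1$ and $B=0$, and the two bounds coincide. Formula (9) then reduces to the function $\psi^{(1)}_{z,g}$ in Theorem 2 of Cheng et al. Their estimators can be used for the pure cells and for $\mathbb E e_g(X)$. The delta method then gives Wald limits for the two endpoints of (4).

## 6. Discussion

Theorems 1 and 2 replace principal ignorability and independent censoring by two hazard ratios, and describe exactly what the data imply for each pair of values. Theorems 3 and 4 treat the two cases in which no such values are supplied, without and with the exclusion restriction.

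Several questions remain open. The bounds are sharp for each PSCE separately. Without the exclusion restriction, their weighted sum bounds the intention-to-treat effect but need not be sharp. Theorem 5 covers bounded ratios only, and we do not claim triple robustness when $\Theta>1$. We have not reanalyzed the ADAPTABLE data. Finally, we treat receipt as a binary variable recorded for everyone. Nonadherence that develops during follow-up requires a different model, such as that of Wang, Chan and Gao (2026).

## Appendix: Proofs

Latent distributions can be chosen separately in the four cells. Given such choices, draw $Z$ and $G$ independently given $X$, with probabilities $\pi_z$ and $e_g$. Then draw $T(0),T(1),C(0),C(1)$ independently given $(G,X)$. This construction satisfies Assumptions 1–3. It therefore suffices to work in one cell at a time.

The two curves in each $\Delta_g$ come from different cells, so their bounds can be attained together. Extremal choices can be made measurably in $X$ by standard measurable selection. In each proof below, the extremes are joined by a continuous one-parameter family of compatible models. Dominated convergence then shows that every value in (4) is attained.

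### A.1. Proofs of Theorems 1 and 2

**Lemma 1.** Under Assumptions 1–5, the compatible latent hazards in a mixed cell are exactly
$$\mu=\lambda q_\theta(v),\qquad \nu=\gamma q_\vartheta(v),\qquad \mu'=\mu/\theta,\qquad \nu'=\nu/\vartheta,$$
where $\theta(t)\in[1/\Theta,\Theta]$ and $\vartheta(t)\in[1/\Gamma,\Gamma]$ are measurable and $v$ solves (1). Moreover, $0<v<1$.

*Proof.* Independence within strata gives
$$\lambda=v\mu+(1-v)\mu',\qquad\gamma=v\nu+(1-v)\nu',\qquad\dot v/v=\lambda+\gamma-\mu-\nu .$$
These identities imply the stated representation.

Conversely, the right side of (1) is Lipschitz in $v\in[0,1]$ and vanishes at both endpoints. So (1) has a unique solution, which stays in $(0,1)$. Define the latent hazards as stated. Then $vR$ has logarithmic derivative $-\mu-\nu$, and $(1-v)R$ has logarithmic derivative $-\mu'-\nu'$. These functions therefore equal $\rho\mathcal S\mathcal C$ and $(1-\rho)\mathcal S'\mathcal C'$. The mixture has subdensities $h_1$ and $h_0$. ∎

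We use the following comparison principle, a consequence of Gronwall's inequality. For an equation whose right side is locally Lipschitz in the state, a subsolution that starts below a solution stays below it, and a supersolution that starts above stays above. Strict initial inequalities are preserved.

We also use two properties of $q_\theta(v)$ for $v\in(0,1)$. It is increasing in $\theta$. As a function of $v$, it is nonincreasing when $\theta\ge1$ and nondecreasing when $\theta\le1$.

*Proof of Theorem 1.* Suppose $\mu$ is compatible, with share $v$. Since $q_\vartheta(v)\le q_\Gamma(v)$, the share is a supersolution of the equation for $v_\mu$. Hence $v_\mu\le v<1$. By Lemma 1, $\mu/\lambda$ lies in $[q_{1/\Theta}(v),q_\Theta(v)]$. This interval widens as $v$ decreases, which proves (2).

Conversely, suppose $v_\mu<1$ and (2) holds. Then $\mu=\lambda q_\theta(v_\mu)$ for a measurable $\theta(t)\in[1/\Theta,\Theta]$. Thus $v_\mu$ solves (1) with this $\theta$ and with $\vartheta\equiv\Gamma$, and Lemma 1 applies. ∎

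*Proof of Theorem 2.* Every $\mathcal S^{[s]}$ is compatible by Lemma 1. For any compatible model, comparison gives $v\ge v^{[u]}$ on $[0,u]$. Hence
$$\mu\le\lambda q_\Theta(v)\le\lambda q_\Theta(v^{[u]}),$$
which proves the lower bound.

For the upper bound, the proof of Theorem 1 lets us take $\vartheta\equiv\Gamma$ without changing $\mu$. Comparison then gives $v^{[u]}(u)\le v(u)\le v^{[0]}(u)$. By continuity in $s$, we can choose $s$ with $v^{[s]}(u)=v(u)$.

We claim that $v^{[s]}\le v$ on $[0,u]$. On $[0,s]$ this follows from comparison. On $[s,u]$, the path $v$ is a subsolution of the equation solved by $v^{[s]}$. If $v<v^{[s]}$ at any point there, the strict inequality would persist to $u$, a contradiction.

The definition of the share gives
$$\mathcal S(u)=\frac{v(u)R(u)}{\rho}\exp\Big\{\int_0^u\gamma\,q_\Gamma(v)\,dt\Big\}.$$
The two paths agree at $u$, and $q_\Gamma$ is nonincreasing. Therefore $\mathcal S(u)\le\mathcal S^{[s]}(u)$. Convex combinations of the two extremal functions $\theta$ give all intermediate values. ∎

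### A.2. Derivatives of the bounds and proof of Remark 1

Write $I_s=-\log\mathcal S^{[s]}(u)$. Perturb $(\rho,\lambda,\gamma)$ with $s$ fixed, and let $\chi$ be the first variation of $\log v$. Equation (1) gives
$$\dot\chi=(\beta-\alpha)\chi+(1-q_\theta)\,\delta\lambda+(1-q_\Gamma)\,\delta\gamma,\qquad \delta I_s=\int_0^u(q_\theta\,\delta\lambda+\alpha\chi).$$
We have $\dot w=-\alpha-(\beta-\alpha)w$ and $w(u)=0$. Integrating the derivative of $w\chi$ yields
$$\delta I_s=w(0)\,\delta\log\rho+\int_0^u(A\,\delta\lambda+B\,\delta\gamma). \tag{10}$$

The same calculation, started at $t$, shows that $w(t)$ is the derivative of $\int_t^u\mu$ with respect to $\log v(t)$. A small delay of the switch adds to the cumulative hazard and, to first order, subtracts the same amount from $\log v$. Hence
$$\partial_sI_s=\lambda(s)\,\{q_\Theta(v(s))-q_{1/\Theta}(v(s))\}\,\{1-w(s)\}. \tag{11}$$

After the switch, $0\le\alpha\le(\Theta-1)\lambda$ and $0\le\beta\le\Gamma\gamma/4$, with $\beta=0$ if $\Gamma=1$. Therefore
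$$w(s)\le e^{\int_s^u\beta}\big(1-e^{-\int_s^u\alpha}\big).$$
This is less than one if $\Gamma=1$ or if (5) holds. By (11), $s=0$ is then optimal.

For an interior maximizer, take $\Theta=\Gamma=2$, $\rho=1/2$ and $s=0$. Let only dropout occur in a first phase, ending with $(\mathcal C,\mathcal C')=(\omega^2,\omega)$, where $\omega=1/4$. The share is then $v_1=1/5$. Let only events occur in a second phase, ending with $(\mathcal S,\mathcal S')=(\zeta,\zeta^2)$.

The observed data fix $\rho\omega^2+(1-\rho)\omega$ and $v_1\zeta+(1-v_1)\zeta^2$. Implicit differentiation gives
$$w(0)=\frac{\partial\log v_1}{\partial\log\rho}\cdot\frac{\partial(-\log\zeta)}{\partial\log v_1}=2\cdot\frac{1-\zeta}{1+8\zeta}.$$
This exceeds one when $\zeta<1/10$. The inequality survives a small $L_1$ perturbation of the hazards that makes Assumption 4 hold. By (11), some $s>0$ then improves on $s=0$. Since $s=u$ gives the lower bound, the maximizer is interior. ∎

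### A.3. Proof of Theorem 3

**Lemma 2.** Under Assumptions 1–4, a pair of absolutely continuous survival curves $(\mathcal S,\mathcal C)$ is compatible for the focal stratum if and only if $y=\rho\mathcal C$ satisfies
$$fy\le h_1\ \text{ and }\ -\mathcal S\dot y\le h_0\ \text{ almost everywhere},\qquad \mathcal S(\tau)y(\tau)\le R(\tau).$$

*Proof.* The contributions of the other stratum to the subdensities and the risk set must be
$$h_1'=h_1-fy,\qquad h_0'=h_0+\mathcal S\dot y,\qquad R'=R-\mathcal Sy .$$
Their nonnegativity gives necessity.

Conversely, $\dot R'=-h_1'-h_0'\le0$ and $R'(\tau)\ge0$, so $R'\ge0$ throughout. Following Tsiatis (1975), give the other stratum independent times with hazards $h_1'/R'$ and $h_0'/R'$ until $R'$ first vanishes. Keep both survival functions constant afterwards. Their product is $R'/(1-\rho)$, and they reproduce $h_1'$ and $h_0'$. ∎

*Part (i).* Lemma 2 implies $y\ge y_{\mathcal S}$ wherever $\mathcal S>0$. This gives (6), and also $\mathcal S y_{\mathcal S}\le R$ at every time. Conversely, if (6) holds, then $y=y_{\mathcal S}$ satisfies Lemma 2.

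*Part (ii).* In any compatible model, $\mathcal Sy=R-R'\ge R-(1-\rho)$. Where the right side is positive,
$$\frac f{\mathcal S}=\frac{fy}{\mathcal Sy}\le\frac{h_1}{R-(1-\rho)}.$$
Thus $\mathcal S\ge L$. If $R$ reaches $1-\rho$, the integral defining $L$ diverges there, because $h_1$ is bounded below and $R$ is Lipschitz. So $L$ is absolutely continuous. While $L>0$, differentiation shows that $Ly_L=R-(1-\rho)$.

Consider $\mathcal S_s=L(\cdot\wedge s)$ on $[0,u]$. It satisfies the first inequality in (6), with equality while it is decreasing. If $L(s)>0$, then
$$\mathcal S_s(u)\,y_{\mathcal S_s}(u)=\big\{R(u)+H_1(u)-H_1(s)-(1-\rho)\big\}_+ . \tag{12}$$
If $L(s)=0$, this product is zero. Hence, by part (i) with horizon $u$, the curve $\mathcal S_s$ is compatible on $[0,u]$ for every $s\in[s^*,u]$. It extends to $[0,\tau]$ by giving both strata the hazards $(\lambda,\gamma)$ after $u$. These curves attain every value in $[L(u),L(s^*)]$.

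If $s^*=0$, the upper bound is one and there is nothing more to prove. Suppose $s^*>0$. Then $R(s^*)\ge R(u)+1-\rho$, so $L(s^*)>0$, and (12) equals $R(u)$ at $s=s^*$.

Let $\mathcal S$ be compatible with $\mathcal S(u)\ge L(s^*)$. On $[0,u]$ we have $\mathcal S\ge\max\{L,L(s^*)\}=\mathcal S_{s^*}$, and therefore $y_{\mathcal S}\ge y_{\mathcal S_{s^*}}$. It follows that
$$R(u)\ge\mathcal S(u)\,y_{\mathcal S}(u)\ge L(s^*)\,y_{\mathcal S_{s^*}}(u)=R(u)>0 .$$
Equality holds throughout, so $\mathcal S(u)=L(s^*)$.

*Part (iii).* The same equalities give $\int_0^uh_0/\mathcal S=\int_0^uh_0/\mathcal S_{s^*}$. Since $h_0>0$ and $\mathcal S\ge\mathcal S_{s^*}$, the two continuous curves coincide. ∎

### A.4. Proofs of Corollary 1 and Theorem 4

The ER holds exactly when the noncomplier curve in each mixed cell equals its pure-cell curve. Corollary 1 therefore follows from Theorems 3(i) and 1. For (7), note that $\kappa$ is the value of $\theta$ solving $\mu=\lambda q_\theta(v_\mu)$.

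*Theorem 4(i).* By Lemma 2, the compatible paths are exactly those in $\mathcal Y$. This set is nonempty because the ER holds. It is convex, and compact in the uniform norm.

Condition (8) is preserved under pointwise infima and suprema. It holds for constants and for each function $t\mapsto b(s)+\{K(s)-K(t)\}_+$. Every member of $\mathcal Y$ lies below all of these functions, below $\rho$, and above $y^-$. Consequently $y^-$ and $y^+$ are the least and greatest members of $\mathcal Y$.

Suppose $R'(u)=0$ for some path. Then $R'=0$ and $h_1'=0$ on $[u,\tau]$, which gives $h_1=\mu\mathcal Sy=\mu R$ there. This contradicts the hypothesis on $\lambda$ and $\mu$. So $R'(u)>0$ for every path. In particular, $R-\mathcal Sy\ge R-\mathcal Sy^+>0$ on $[0,u]$.

The complier hazard on $[0,u]$ is therefore $h_1'/R'$, which is the integrand of $J$. Since $J$ is continuous on the convex compact set $\mathcal Y$, its range is a closed interval. The integrand increases in $y$ where $\lambda>\mu$ and decreases where $\lambda<\mu$. This proves (i).

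*Theorem 4(ii).* The values of any $y\in\mathcal Y$ at $t_0,\dots,t_m$ satisfy the constraints on $\xi$. Conversely, for any such $\xi$, both $y^\pm_\xi$ satisfy (8) and equal $\xi_j$ at $t_j$. We have $y^+_\xi\in\mathcal Y$, and (8) gives $0\le y^-_\xi\le y^+_\xi$. So $y^-_\xi\in\mathcal Y$ as well.

By (8), every member of $\mathcal Y$ with values $\xi$ lies between these two paths. Switching between them at the points $t_j$ preserves membership in $\mathcal Y$. Monotonicity of the integrand on each interval now proves (ii).

*Theorem 4(iii).* If $\lambda=\mu$ on $[0,u]$, then $J$ is constant. Otherwise, choose $k\in(0,1)$ with $kK(\tau)<\rho$, and set
$$y=(1-\varepsilon)y^-+\varepsilon(\rho-kK).$$
For small $\varepsilon>0$, we have $0<y<b$ on $[0,\tau]$, and $-\dot y$ lies between $\varepsilon k\dot K$ and $(1-\varepsilon+\varepsilon k)\dot K$. Also, $\dot K$ is bounded away from zero.

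We may therefore add a small smooth nonnegative bump to $y$ without leaving $\mathcal Y$. Place the bump inside $(0,u)$, where $\lambda-\mu$ has a fixed nonzero sign. This changes $J$.

Finally, the ER gives $\Delta_a=\Delta_n=0$. The intention-to-treat effect is thus $\Delta_c(u)\,\mathbb Ee_c(X)$. ∎

### A.5. Proof of Theorem 5

Let $\eta=(p_{01},p_{11},\lambda,\gamma)$ and $\phi_s(\eta)=e_g\mathcal S^{[s]}(u)$. The right side of (1) is smooth in $v\in[0,1]$ and linear in the hazards. Under (a), differentiation and Gronwall's inequality show that $v$, $w$ and $\phi_s$ have bounded first and second derivatives in $\eta$. These bounds hold in the supremum norm, uniformly in $s$.

Condition on the training folds and on $X$. The conditional mean of $\widehat D_{jk}$ is $(\pi_j/\widehat\pi_j)(p_{jk}-\widehat p_{jk})$. Within the cell, the conditional mean of the fitted integral in (9) is
$$\int_0^u\frac{R}{\widehat R}\big\{\widehat A(\lambda-\widehat\lambda)+\widehat B(\gamma-\widehat\gamma)\big\}\,dt .$$
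Each ratio of a true to a fitted probability is $1+O(\epsilon)$. By (10) and Taylor's theorem,
$$\mathbb E(\widehat\varphi\mid X)=\phi_{\widehat s}(\widehat\eta)+D\phi_{\widehat s}(\widehat\eta)[\eta-\widehat\eta]+O(\epsilon^2)=\phi_{\widehat s}(\eta)+O(\epsilon^2). \tag{13}$$

For the lower bound, $\widehat s=s_0$. For the upper bound, (11) shows that $d(s)=\phi_s(\widehat\eta)-\phi_s(\eta)$ is Lipschitz in $s$ with constant $O(\epsilon)$. Conditions (a) and (c), with the optimality of $\widehat s$, give constants $c_1,c_2>0$ such that
$$c_1(\widehat s-s_0)^2\le\phi_{s_0}(\eta)-\phi_{\widehat s}(\eta)\le d(\widehat s)-d(s_0)\le c_2\,\epsilon\,|\widehat s-s_0| .$$
Thus $|\widehat s-s_0|=O(\epsilon)$, and the loss from estimating $s_0$ is $O(\epsilon^2)$. By (b) and (13), the bias in each fold is $o_p(n^{-1/2})$.

The fitted and true coefficients in (9) are bounded. They differ by $O(\epsilon)$, except at times between $\widehat s$ and $s_0$. That interval contains an observed event with probability $O(\epsilon)$. Hence $\mathbb E(\widehat\varphi-\varphi)^2=o_p(1)$. Chebyshev's inequality within each fold now gives the stated expansion.

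For efficiency, let $P_r$ be a smooth submodel through $P=P_0$. Let it perturb the density of $X$, the conditional probabilities and the log hazards in bounded directions, continuous in time. The scores of such submodels are dense in the nonparametric tangent space.

Apply (13) with $P_r$ as the truth and $P$ as the fit. By (c) and the Lipschitz bound above, replacing the maximizer under $P_r$ by $s_0$ costs at most $\sup_{t\ge0}(c_3|r|t-c_1t^2)=O(r^2)$, for a constant $c_3$. Hence $\Psi(P_r)=\mathbb E_{P_r}\varphi+O(r^2)$. Differentiating at $r=0$ shows that $\varphi-\Psi$ is the efficient influence function. ∎
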